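# On the failure of strong convergence of constant-coefficient, finite-memory iterations for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods for split feasibility and fixed point problems usually owe their strong convergence to a vanishing control sequence. We ask whether a better design can achieve it with constant coefficients. Consider any iteration that stores finitely many vectors and combines them linearly, with fixed coefficients, with values of a mapping or of the associated resolvents. We prove that in every infinite-dimensional Hilbert space there are a firmly nonexpansive mapping with fixed points and an initial state for which either the evaluation points are unbounded or the output does not converge strongly to a fixed point. We also show, without any boundedness assumption, that no explicit iteration of this kind finds the minimum-norm fixed point of every nonexpansive mapping from every initial state. Finite memory is essential: an iteration that averages all past values with fixed weights, the first two being positive, converges strongly for all nonexpansive mappings with fixed points and all convergent histories exactly when its mean delay is infinite.

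**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Control sequence; Hilbert space; Nonexpansive mapping; Split feasibility problem; Strong convergence

## 1 Introduction-preliminaries

Let $\mathcal A$ be a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$. The split feasibility problem of Censor and Elfving [7] asks for a point of a given closed convex subset of $H_1$ that $\mathcal A$ maps into a given closed convex subset of $H_2$. Kutbi, Latif, and Qin [14] studied a version with maximal monotone operators $\mathcal N,\mathcal M$ and nonexpansive mappings $S_1,S_2,\dots$. Its feasible set, assumed nonempty, is
$$\Omega=\Bigl\{x\in\bigcap_{i\ge1}\operatorname{Fix}(S_i):\ 0\in\mathcal Nx,\ 0\in\mathcal M(\mathcal Ax)\Bigr\}.$$
Given a strongly monotone Lipschitz mapping $F$, one seeks
$$\tilde x\in\Omega\quad\text{with}\quad\langle F\tilde x,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega.\tag{1.1}$$
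Write $\operatorname{Res}^{\mathcal N}_s=(I+s\mathcal N)^{-1}$ and $U_{s,r}=\operatorname{Res}_s^{\mathcal N}\bigl(I+\kappa\mathcal A^*(\operatorname{Res}_r^{\mathcal M}-I)\mathcal A\bigr)$, where $0<\kappa<\|\mathcal A\|^{-2}$. The method of [14] joins Yamada's descent step [23] to the mappings $W_n$ of Shimoji and Takahashi [20]:
$$x_{n+1}=(1-\beta_n)x_n+\beta_n(I-\mu\alpha_nF)W_n\bigl(\delta_nU_{s_n,r_n}x_n+(1-\delta_n)x_n\bigr).\tag{1.2}$$

The aim of [14] is strong convergence without projections, under weak restrictions on the control sequences. Its main theorem lists $\sum\alpha_n=\infty$ but not $\alpha_n\to0$, although the proof uses both. Read literally, it allows all parameters to be constant. This reading is false: if $H_1=\mathbb R$, $\Omega=\{1\}$, and $F=I$, then the solution is not even a stationary point of (1.2). It does raise a question. Can some other arrangement of the same operations, with more stages, inertial terms, or dual variables, converge strongly with constant coefficients?

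There are positive answers for special constraints. Dykstra's algorithm has constant coefficients and converges strongly for metric projections [4]. Slavakis and Yamada [21] removed the vanishing step from the descent method for affine constraints. Haugazeau-type methods [2] need no control sequence, but they project onto half-spaces, so their coefficients depend on inner products of the iterates.

The negative answers known to us concern one method at a time. They include Mann's iteration [10], the proximal point algorithm [11], alternating projections [13], and the Douglas–Rachford algorithm [5]. Recent examples treat Cesàro means [3] and FISTA [24], whose coefficients vary with time.

We treat all constant-coefficient, finite-memory methods together, in the state-space form used in [15]; compare [19]. For $\lambda>0$, let $\mathcal G_\lambda$ be the class of mappings $G$ of a real Hilbert space $H$ into itself that have a zero and satisfy
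$$\|Gx-Gy\|^2\le\lambda\langle Gx-Gy,x-y\rangle,\quad\forall x,y\in H.$$
Such a mapping is $\lambda$-Lipschitz and maximal monotone. The inequality says that $I-(2/\lambda)G$ is nonexpansive. For $\lambda\le1$, the mapping $T=I-G$ is firmly nonexpansive.

A *scheme* consists of real matrices $A,B,C,D,E$ of sizes $d\times d$, $d\times m$, $m\times d$, $m\times m$, and $1\times d$. Its *orbit* for $G$, from the initial state $z_0\in H^d$, is defined by
$$y_n=Cz_n+Dg_n,\qquad z_{n+1}=Az_n+Bg_n,\qquad x_n=Ez_n,\tag{1.3}$$
together with $g_{n,i}=Gy_{n,i}$ for $1\le i\le m$. We call $y_{n,i}$ the *evaluation points* and $x_n$ the *output*. The orbit is uniquely defined if $\lambda\|D\|<1$, by the contraction principle. It is also uniquely defined if $D$ is strictly lower triangular, in which case the scheme is *explicit*.

The coefficients may have either sign. A resolvent step $y=\operatorname{Res}^G_sv$ is the relation $y=v-sGy$. An anchor is a component of the state that is never updated. Periodic coefficients are covered by treating one period as one step. Thus (1.3) contains the Mann, Ishikawa, extragradient, multistep inertial, and primal-dual methods with constant parameters.

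We prove three results.

- In infinite dimension, no scheme has bounded evaluation points and an output converging strongly to a zero for all $G\in\mathcal G_\lambda$ and all initial states, however small $\lambda$ is (Theorem 2.1).
- No explicit scheme finds the minimum-norm fixed point of every nonexpansive mapping from every initial state, even with unbounded variables (Theorem 2.2).
- With infinite memory, constant coefficients can give strong convergence. For averaging weights whose first two terms are positive, we find the exact condition (Theorem 2.3).

The proofs use the following tools.

**Lemma 1.1** (Kirszbraun–Valentine [22]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

A *run* is a finite or infinite solution of the linear equations (1.3), together with a marked point $q\in H$. No mapping $G$ is given. Its indices are the pairs $(n,i)$ and one more index $*$, with $(y_*,g_*)=(q,0)$. The *slack* between two indices is
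$$\sigma(\alpha,\beta)=\langle g_\alpha-g_\beta,y_\alpha-y_\beta\rangle-\lambda^{-1}\|g_\alpha-g_\beta\|^2.$$
Slacks add under orthogonal direct sums of runs. Multiplying a run by $t$ multiplies its slacks by $t^2$.

**Lemma 1.2** *Let $\lambda\|D\|<1$. A run with nonnegative slacks is an orbit, or an initial segment of an orbit, for some $G\in\mathcal G_\lambda$ with $Gq=0$.*

*Proof* Apply Lemma 1.1 to $y_\alpha\mapsto y_\alpha-(2/\lambda)g_\alpha$, and use the uniqueness of orbits. □

We shall use the Gaussian curve, which Bauschke and Tung [3] employ in their counterexample. In $L^2(\mathbb R)$, put $\omega(\theta)(\xi)=(2/\pi)^{1/4}e^{-(\xi-\theta)^2}$. Then
$$\langle\omega(\theta_1),\omega(\theta_2)\rangle=e^{-(\theta_1-\theta_2)^2/2}.$$
Each derivative of $\omega$ has constant norm, with $\|\omega'\|=1$ and $\|\omega''\|=\sqrt3$. Also, $\omega(\theta)\rightharpoonup0$ as $\theta\to\infty$. Differentiation gives the next lemma.

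**Lemma 1.3** *Let $f(t)=\rho(t)\omega(\theta(t))$, where $\rho$ and $\theta$ are differentiable. Put $\Delta=\theta(t)-\theta(s)$ and $\chi=e^{-\Delta^2/2}$. Then*
$$\begin{aligned}\langle f'(s),f(t)\rangle&=\chi\rho(t)\bigl(\rho'(s)+\rho(s)\theta'(s)\Delta\bigr),\\ \langle f'(t),f(s)\rangle&=\chi\rho(s)\bigl(\rho'(t)-\rho(t)\theta'(t)\Delta\bigr).\end{aligned}$$

**Lemma 1.4** (Renewal theorem [9, Ch. XIII]) *Let $\{p_k\}_{k\ge1}$ be a probability distribution, and put $r_n=\sum_{k>n}p_k$. Define $\pi_0=1$ and $\pi_n=\sum_{k=1}^np_k\pi_{n-k}$. Then $\sum_{j=0}^n\pi_{n-j}r_j=1$. If $\sum kp_k=\infty$, then $\pi_n\to0$.*

## 2 Main results

**Theorem 2.1** *Let $H$ be an infinite-dimensional real Hilbert space. Take any scheme (1.3) and any $\lambda>0$ with $\lambda\|D\|<1$. Then there are $G\in\mathcal G_\lambda$ on $H$ and $z_0\in H^d$ such that either $\{y_n\}$ is unbounded or $\{x_n\}$ does not converge strongly to a zero of $G$.*

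*In particular, no scheme has the property that, for all such $G$ and $z_0$, the states $z_n$ converge strongly to a state whose output is a zero of $G$.*

*Proof* Suppose that some scheme contradicts the first assertion. Every separable Hilbert space embeds in $H$, and a mapping in $\mathcal G_\lambda$ extends to $H$ by taking its direct sum with the zero mapping. So the assumption holds in all separable Hilbert spaces, and we work in these. We reach a contradiction in six steps.

*Step 1. We obtain a uniform bound on the states.*

Factor out the subspace $\{z:CA^kz=0,\ EA^kz=0\text{ for all }k\ge0\}$. This does not change $y_n$ or $x_n$. By the Cayley–Hamilton theorem, $z_n$ is then a fixed linear function of the $y_k,g_k,x_k$ with $n\le k<n+d$. Hence every orbit has bounded states.

We claim that there is $K$ such that
$$\|z_n\|\le K(\|z_0\|+\|q\|)\tag{2.1}$$
for all $G\in\mathcal G_\lambda$, all zeros $q$ of $G$, and all $z_0$ and $n$. The class $\mathcal G_\lambda$ is invariant under the rescaling $G\mapsto tG(\cdot/t)$. If the claim failed, there would be $G_k,q_k,z_0^k$ with $\|z_0^k\|+\|q_k\|\le2^{-k}$ and $\sup_n\|z_n^k\|\ge k$. The direct sum of the $G_k$ is well defined because $\|G_k\xi\|\le\lambda\|\xi-q_k\|$. It belongs to $\mathcal G_\lambda$ and has an unbounded orbit, a contradiction.

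Call a scheme *good* if, for some $K$ and some $\lambda>0$ with $\lambda\|D\|<1$, every orbit for every $G\in\mathcal G_\lambda$ satisfies (2.1) and has an output converging strongly to a zero of $G$. A good scheme exists. From now on we fix one with the least possible $m$, together with its constants $\lambda$ and $K$. We have $m\ge1$, since otherwise the output would not depend on $G$.

*Step 2. We show that a constant orbit $(z^\circ,y^\circ,g^\circ)$ for a mapping $G_0\in\mathcal G_{\lambda/2}$ on $\mathbb R$ has $g^\circ=0$.*

Suppose that $J=\{i:g_i^\circ\ne0\}$ is nonempty. Delete the evaluations indexed by $J$, that is, the corresponding columns of $B$, rows of $C$, and rows and columns of $D$. We prove that the smaller scheme is good, contrary to minimality.

Let $q^\circ$ be a zero of $G_0$, and put
$$\eta=\min_{i\in J}|g_i^\circ|,\qquad K'=K(\|z^\circ\|+|q^\circ|+1).$$
Take $G\in\mathcal G_{\lambda'}$ on a space $X$, where $\lambda'\le\lambda$ will be fixed below. Let $q$ be a zero of $G$, and suppose that $\|z_0\|+\|q\|\le1$. Complete the orbit of the smaller scheme to a run of the original scheme by setting $g_{n,i}=0$ for $i\in J$.

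We have $\|g_n\|\le\lambda(\|y_n\|+\sqrt m)$ and $\lambda\|D\|<1$. Hence there is $R\ge1$, independent of $G$ and $\lambda'$, such that $\|z_n\|\le K'$ implies $\|y_n\|\le R$ and $\|x_n\|\le R$. For $\|\xi\|\le R$, prescribe the following values on $\mathbb R\oplus X$:
$$\hat G(y_i^\circ,\xi)=(g_i^\circ,0)\quad(i\in J),\qquad \hat G(y_i^\circ,\xi)=(0,G\xi)\quad(i\notin J),\qquad\hat G(q^\circ,\xi)=(0,G\xi).$$
The slack between two points of the first kind is nonnegative, as is the slack between any two of the remaining points. Since $\|G\xi\|\le2R\lambda'$, a mixed pair has slack at least
$$\eta^2/\lambda-4R^2\lambda'-4R^2\lambda'^2/\lambda.$$
Fix $\lambda'>0$ so that this is nonnegative. By Lemma 1.1, $\hat G$ extends to a member of $\mathcal G_\lambda$, with zero $(q^\circ,q)$.

The states of the original scheme for $\hat G$, started at $(z^\circ,z_0)$, are $(z^\circ,z_n)$. Indeed, if this holds at time $n$, then (2.1) gives $\|z_n\|\le K'$. The prescribed values therefore apply, and it holds at time $n+1$.

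It follows that $(Ez^\circ,x_n)$ converges strongly to a zero $(Ez^\circ,x)$ of $\hat G$, with $\|x\|\le R$. Comparing this zero with the point $(q^\circ,x)$ gives
$$\|Gx\|^2\le\lambda\langle(0,Gx),(q^\circ-Ez^\circ,0)\rangle=0.$$
Rescaling removes the restriction $\|z_0\|+\|q\|\le1$. Thus the smaller scheme is good, with constants $\lambda'$ and $K'$.

*Step 3. We construct auxiliary orbits with positive slack.*

Taking $G=0$ in (2.1) shows that $A$ is power bounded. Hence
$$\mathbb R^d=V\oplus\operatorname{Ran}(I-A),\qquad V=\ker(I-A).$$
Let $\Pi$ be the projection onto $V$ along $\operatorname{Ran}(I-A)$. Let $c_i$ be the rows of $C$, and write $i\sim j$ if $c_i\Pi=c_j\Pi$.

We claim that there is $\kappa_0>0$ with the following property. For every $N\ge1$, some mapping in $\mathcal G_\lambda$ with zero $0$ has an orbit $\mathcal O_N$, with initial state independent of $N$, such that
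$$\sigma\bigl((n,i),(k,j)\bigr)\ge\kappa_0/N\quad\text{for }n,k\le N,\ i\not\sim j.\tag{2.2}$$

Work in the space $\mathbb R^d$, and regard a state as a $d\times d$ matrix whose rows are its components. Take $z_0=\Pi$ and $G=(\varepsilon/N)I$, where $0<\varepsilon\le\lambda/2$. We have $A\Pi=\Pi$, and $A$ is nonexpansive in the equivalent norm $\sup_{k\ge0}\|A^kz\|$. Gronwall's inequality gives $y_{n,i}=c_i\Pi+O(\varepsilon)$ for $n\le N$, uniformly in $N$. For a small fixed $\varepsilon$, the distances $\|y_{n,i}-y_{k,j}\|$ with $i\not\sim j$ are therefore bounded below. The slack is at least $\varepsilon\|y_{n,i}-y_{k,j}\|^2/(2N)$, which proves (2.2).

*Step 4. We find a direction in which all evaluation points can be moved together.*

Put $B_0=-\Pi B$ and
$$\Gamma=\{\gamma\in\mathbb R^m:\gamma\ge0,\ \gamma_i=\gamma_j\text{ whenever }i\sim j\}.$$
Vector inequalities are understood componentwise. We prove that there are $\gamma\in\Gamma$ and $w\in V$ with
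$$\gamma>0,\qquad w=B_0\gamma,\qquad Cw>0,\qquad Ew>0.\tag{2.3}$$

For $\gamma\in\mathbb R^m$, choose $z^\gamma$ with $(I-A)z^\gamma=-(I-\Pi)B\gamma$, and put $b^\gamma=Cz^\gamma-D\gamma$. Then
$$z_n=nB_0\gamma+z^\gamma,\qquad g_n=-\gamma,\qquad y_n=nCB_0\gamma+b^\gamma\tag{2.4}$$
solves (1.3). Write $t^-=\max\{-t,0\}$ and $\varphi(t)=-t^-$, so that $\varphi\in\mathcal G_1$. We need four facts.

(a) *There is $\bar z\in V$ with $C\bar z=(1,\dots,1)^{\mathsf T}$ and $E\bar z=1$.*

For $G(t)=\lambda(t-1)/2$, the iteration is affine. A cluster point $\bar z$ of the Cesàro means of the states gives a constant orbit with output $1$. By Step 2 its values $g_i$ vanish, which proves (a).

(b) *If $z\in V$ and $B_0(Cz)^-=0$, then $Cz\ge0$.*

Put $\gamma=(Cz)^-$. The state $z+\varepsilon z^\gamma$ gives a constant run with $g=\varepsilon\varphi(Cz)$ and $y=Cz+\varepsilon b^\gamma$. Mark the point $0$. For each pair of indices, either the two values of $g$ agree, or the product of the differences of $g$ and $y$ is at least a positive multiple of $\varepsilon$ for small $\varepsilon>0$. The squared difference of $g$ is $O(\varepsilon^2)$. By Lemma 1.2, for small $\varepsilon$ this run is an orbit for a member of $\mathcal G_{\lambda/2}$. Step 2 gives $\gamma=0$.

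(c) *If $t>0$ and $v=tB_0(Cv)^-$, then $v=0$.*

Put $\gamma=(Cv)^-$. Let $\Phi_\varepsilon$ be the map $z_n\mapsto z_{n+1}$ for $G=\varepsilon\varphi$. It is positively homogeneous and $(1+O(\varepsilon))$-Lipschitz in the norm used in Step 3. Moreover,
$$\Phi_\varepsilon(v+\varepsilon z^\gamma)=(1+\varepsilon/t)(v+\varepsilon z^\gamma)+O(\varepsilon^2).$$
Fix $s>0$. The accumulated error after $\lfloor s/\varepsilon\rfloor$ steps is $O(\varepsilon)$. Hence the orbit from $v+\varepsilon z^\gamma$, at that time, tends to $e^{s/t}v$ as $\varepsilon\to0$. By (2.1), $e^{s/t}\|v\|\le K\|v\|$ for every $s$, so $v=0$.

(d) *If $\gamma\in\Gamma$, $v=B_0\gamma$, $Cv\ge0$, and $\gamma_ic_iv=0$ for all $i$, then $v=0$.*

Divide (2.4) by $N$, restrict it to $n\le N$, and mark $q=N^{-1}\max_i(b_i^\gamma+\gamma_i/\lambda)$. All slacks involving $*$ are nonnegative. The slack between $(n,i)$ and $(k,j)$ is zero if $\gamma_i=\gamma_j$. If $\gamma_i>\gamma_j$, then $i\not\sim j$ and $c_iv=0$, and the slack equals
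$$N^{-2}(\gamma_i-\gamma_j)\bigl(kc_jv+b_j^\gamma-b_i^\gamma-(\gamma_i-\gamma_j)/\lambda\bigr)\ge-O(N^{-2}).$$
Take the direct sum with $\mathcal O_N$, multiplied by a sufficiently large constant times $N^{-1/2}$. By (2.2), all slacks become nonnegative. Lemma 1.2 and (2.1) give $\|v+z^\gamma/N\|=O(N^{-1/2})$. Thus $v=0$.

We now use a degree argument of the kind familiar from linear complementarity theory [8]. By (c), the continuous positively homogeneous maps $z\mapsto z-tB_0(Cz)^-$ on $V$ vanish only at $0$, for all $t\ge0$. They therefore have Brouwer degree one and are onto. Choose $z^t\in V$ with
$$z^t+\bar z=tB_0(Cz^t)^-.\tag{2.5}$$
Along some sequence $t\to\infty$, the set $J=\{i:c_iz^t<0\}$ is constant. Let $\Gamma_J$ consist of the members of $\Gamma$ that vanish outside $J$. Then $z^t+\bar z$ lies in the cone $B_0\Gamma_J$, which is finitely generated and hence closed.

Suppose that $\|z^t\|\to\infty$ along a subsequence, and let $v$ be a cluster point of $z^t/\|z^t\|$ along it. By (2.5), $B_0(Cv)^-=0$, so (b) gives $Cv\ge0$. Also $c_iv=0$ for $i\in J$, and $v\in B_0\Gamma_J$. By (d), $v=0$, which is impossible.

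So $z^t$ has a cluster point $z$. Again (2.5) and (b) give $Cz\ge0$. Then $z$ is a constant state for $G=\lambda\varphi$. Its output must be a zero of $G$, so $Ez\ge0$. The vector $w=z+\bar z$ thus equals $B_0\gamma$ for some $\gamma\in\Gamma$, and it satisfies $c_iw\ge1$ and $Ew\ge1$. Adding a small positive number to every $\gamma_i$, and changing $w$ accordingly, gives (2.3).

*Step 5. We construct a run whose output converges only weakly.*

Fix $\gamma,w$ as in (2.3), and put $\ell_i=c_iw>0$ and $\tau_i=b_i^\gamma/\ell_i$. For $t\ge3$, let
$$\theta(t)=\log\log t,\qquad a(t)=\theta'(t)=\frac1{t\log t},\qquad\rho(t)=1+\frac1t,\qquad f(t)=\rho(t)\omega(\theta(t)).$$
Then $\|f^{(k)}(t)\|=O(a(t)t^{1-k})$ for $k=1,2,3$. For $n\ge n_1$, with $n_1$ large, prescribe
$$g_{n,i}=-\gamma_if'(n+\tau_i).$$
Write $\gamma\tau$ for the vector $(\gamma_i\tau_i)_i$. Choose $v\in V$ and $z'\in\mathbb R^d$ with
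$$v+(I-A)z'=-B(\gamma\tau)-w/2-z^\gamma,$$
and define the following element of $L^2(\mathbb R)^d$:
$$\hat z_n=wf(n)+(z^\gamma+v)f'(n)+z'f''(n).$$
In the Taylor expansion of $e_n=\hat z_{n+1}-A\hat z_n-Bg_n$, the terms in $f(n)$, $f'(n)$, and $f''(n)$ cancel. Thus $e_n=O(a(n)/n^2)$.

Split $\mathbb R^d$ into the spectral subspaces of $A$ for eigenvalues inside and on the unit circle. On the second subspace $A^{-1}$ is also power bounded. Add to $\hat z_n$ the correction $-\sum_{n_1\le k<n}A^{n-1-k}e_k$ on the first subspace and $\sum_{k\ge n}A^{n-1-k}e_k$ on the second. This gives an exact solution $z_n=\hat z_n+O(a(n)/n)$ of (1.3).

Call $t=n+\tau_i$ the *time* of the index $(n,i)$. By the choice of $\tau_i$,
$$g_{n,i}=-\gamma_if'(t),\qquad y_{n,i}=\ell_if(t)+(c_iv)f'(t)+O(a(t)/t).\tag{2.6}$$
The output is $x_n=(Ew)f(n)+o(1)$. It tends weakly to $0$, while $\|x_n\|\to Ew>0$. We mark the point $0$.

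*Step 6. We turn this run into an orbit.*

All estimates below are for sufficiently large times. Since $\langle f'(t),f(t)\rangle=-\rho(t)/t^2$, formula (2.6) gives
$$\sigma((n,i),*)\ge\gamma_i\ell_it^{-2}-O(a(t)^2)\ge0.$$

Consider indices $(n,i)$ and $(k,j)$ with times $s\le t$. Put $\nu=1-s/t$, and let $\Delta,\chi$ be as in Lemma 1.3. Since $ta(t)$ decreases and $\log(t/s)\ge\nu$, we have
$$a(s)-a(t)\ge a(s)\nu,\qquad\Delta\ge\frac{\nu}{2\log s},\qquad\|f'(s)-f'(t)\|=O(a(s)\nu).\tag{2.7}$$

Suppose first that $i\sim j$. The numbers $\gamma_i,\ell_i,c_iv$ are then the same for both indices. If $s=t$, the two values of $g$ agree and the slack is zero. Otherwise $t-s$ is bounded below by a positive constant, because the times lie in finitely many translates of $\mathbb Z$. Hence $1/s=O(\nu)$. Lemma 1.3 and (2.7) give
$$\begin{aligned}Q&:=-\langle f'(s)-f'(t),f(s)-f(t)\rangle\\&=\chi\rho(s)\rho(t)\Delta\bigl(a(s)-a(t)\bigr)+(s^{-2}-t^{-2})\bigl(\rho(s)-\rho(t)\bigr)\\&\quad+(1-\chi)\bigl(\rho(t)s^{-2}+\rho(s)t^{-2}\bigr)\\&\ge\frac{\chi\nu^2}{2s\log^2s}+\frac{1-\chi}{s^2}\ge\frac{\nu^2}{s^2}.\end{aligned}$$
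By (2.6) and (2.7),
$$\sigma\ge\gamma_i\ell_iQ-O(a(s)^2\nu^2)\ge\frac{\nu^2}{s^2}\bigl(\gamma_i\ell_i-O(\log^{-2}s)\bigr)\ge0.$$

Suppose next that $i\not\sim j$. Up to an error $O(a(s)^2)$, the slack is
$$\langle\gamma_jf'(t)-\gamma_if'(s),\ \ell_if(s)-\ell_jf(t)\rangle.$$
Since $a(s)^2=o(s^{-2})$, Lemma 1.3 yields
$$\sigma\ge\frac{\gamma_i\ell_i}{2s^2}+\chi\Bigl[\rho(s)\rho(t)\Delta\bigl(\gamma_i\ell_ja(s)-\gamma_j\ell_ia(t)\bigr)-O(s^{-2})\Bigr].\tag{2.8}$$
Choose $\Lambda\ge2$ with $\Lambda\gamma_i\ell_j\ge2\gamma_j\ell_i$ for all $i,j$. If $t\ge\Lambda s$, the first term in the bracket is at least a positive multiple of $1/(s\log^2s)$, so $\sigma\ge0$. If $t\le\Lambda s$, then $\Delta=O(1/\log s)$, and (2.8) gives
$$\sigma\ge-O\Bigl(\frac1{t\log^2t}\Bigr).\tag{2.9}$$

It remains to compensate (2.9). Form the direct sum of the orbits $(K_1/l)\mathcal O_{2^l}$, $l\ge1$. It is well defined because $\sum l^{-2}<\infty$, and its slacks are nonnegative. For $i\not\sim j$ and $2^{l-1}<\max\{n,k\}\le2^l$, its slack is at least $\kappa_0K_1^2l^{-2}2^{-l}$. This compensates (2.9) when $K_1$ is large.

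Take the direct sum with the run of Step 5, and discard finitely many initial steps. All slacks are now nonnegative. By Lemma 1.2, we have an orbit for a member of $\mathcal G_\lambda$. One orthogonal component of its output does not converge strongly, so the scheme is not good. This contradiction proves the first assertion. The second follows because bounded states give bounded evaluation points. □

Theorem 2.1 accepts any zero as the limit. Problem (1.1) asks for a particular one, and then boundedness need not be assumed. Halpern [12] showed that his iteration requires $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Part (i) below is an analogue for arbitrary linear methods: they must contain small positive weights that have no nonincreasing summable majorant.

**Theorem 2.2** *In each of the following cases there are two nonexpansive mappings on $\ell^2$, both with fixed points, that produce the same evaluation points and the same values but have different minimum-norm fixed points.*

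(i) *The method is $y_0=0$, $y_l=\sum_{k<l}h_{lk}Ty_k$, with arbitrary prescribed real coefficients. With $\alpha_l=1-\sum_{k<l}h_{lk}$, there are $\eta\in(0,1]$ and a positive nonincreasing summable sequence $\{\vartheta_l\}$ such that $\alpha_l\le\vartheta_l$ whenever $\alpha_l<\eta$.*

(ii) *The method is any explicit scheme (1.3), applied to $G=I-T$ and started from a suitable state, the same for both mappings.*

*Proof* (i) We use the shift example known from oracle lower bounds; see [18]. Let $S$ be the right shift on $\ell^2$, and let $e_0$ be the first unit vector. For $j\ge0$, define positive numbers $\varrho_j,a_j$ and a mapping $T_j$ by
$$\varrho_j^2=1-2^{-j-1},\qquad a_j^2=2^{j+2}\vartheta_{\lfloor2^{j-1}\rfloor},\qquad T_jy=\varrho_jSy+a_j\sqrt{1-\varrho_j^2}\,e_0.$$
The unique fixed point of $T_j$ is $q_j=a_j\sqrt{1-\varrho_j^2}\,(1,\varrho_j,\varrho_j^2,\dots)$, of norm $a_j$. For this mapping, $y_l$ is supported on the first $l$ coordinates. Hence, for $l\le2^j$,
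$$\|y_l-q_j\|^2-\|T_jy_l-q_j\|^2\ge(1-\varrho_j^2)a_j^2\varrho_j^{2l}\ge\vartheta_{\lfloor2^{j-1}\rfloor}.$$
By Cauchy condensation, $\sum a_j^2<\infty$. So $T^\circ=\bigoplus_jT_j$ is nonexpansive and has a unique fixed point $q$, and its evaluation points satisfy
$$\|y_l-q\|^2-\|T^\circ y_l-q\|^2\ge\vartheta_l,\quad l\ge0.$$

Add a real coordinate, and put $T(y,\xi)=(T^\circ y,1)$. Its only fixed point is $(q,1)$, and the last coordinate of $y_l$ is $1-\alpha_l$. For $q'=(q,1-\eta/2)$ we get
$$\|y_l-q'\|^2-\|Ty_l-q'\|^2\ge\vartheta_l+\alpha_l(\alpha_l-\eta)\ge0.\tag{2.10}$$
By Lemma 1.1, some nonexpansive mapping agrees with $T$ at every $y_l$ and fixes $q'$. Since $\|q'\|<\|(q,1)\|$, its minimum-norm fixed point differs from that of $T$.

(ii) From the zero state, the evaluation points listed in order have the form in (i). Denote the corresponding weights by $\alpha_{n,i}$. For a constant mapping $T\equiv c$, there are a matrix $\hat A$ and rows $\psi_i$ with
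$$y_{n,i}-c=\psi_i\hat A^n\binom{z_0}{c}.$$
In particular, $|\alpha_{n,i}|\le\|\psi_i\hat A^n\|$.

For each $i$, the sequence $\|\psi_i\hat A^n\|$ either decays geometrically or is bounded away from zero. To see this, consider the minimal polynomial of $\psi_i$ under right multiplication by $\hat A$. If all its roots lie in the open unit disc, the decay is geometric. If it has a root $\zeta$ with $|\zeta|\ge1$, then $\psi_iP(\hat A)\mapsto P(\zeta)$ is a well-defined linear functional, and it takes the value $\zeta^n$ at $\psi_i\hat A^n$.

Choose a geometric sequence $\{\vartheta_l\}$ that dominates the decaying sequences in the order of evaluation. Choose $\eta\in(0,1]$ so that the other sequences are at least $\eta/2$. Repeat the construction in (i), with one more summand $\mathbb R^{d+1}$. On this summand take a constant mapping $c$ and an initial state such that $\binom{z_0}{c}$ is the identity matrix. Give both fixed points the component $c$. The lower bound in (2.10) gains the term $\|\psi_i\hat A^n\|^2$. Since $\alpha(\alpha-\eta)\ge-\eta^2/4$, it is nonnegative for both kinds of indices. We conclude as before. □

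We next show that finite memory cannot be dropped from Theorem 2.1 or Theorem 2.2(ii). Given a history $\{v_n\}_{n<0}$, consider the time-invariant recursion
$$x_n=\sum_{k=1}^\infty p_kv_{n-k},\qquad v_n=Tx_n,\quad n\ge0.\tag{2.11}$$
It is a discrete relative of nonlinear Volterra equations, whose asymptotic behavior was studied in [1].

**Theorem 2.3** *Let $p_k\ge0$, $\sum p_k=1$, and $p_1p_2>0$.*

(i) *Suppose that $\sum kp_k=\infty$. Let $T$ be a nonexpansive mapping on $H$ with a fixed point, and let $v_n\to u$ as $n\to-\infty$. Then $x_n$ converges strongly to the point of $\operatorname{Fix}(T)$ nearest to $u$.*

(ii) *Suppose that $\sum kp_k<\infty$ and $\dim H=\infty$. Then, for some nonexpansive $T$ with a fixed point and some constant history, $\{x_n\}$ does not converge strongly.*

*Proof* (i) First let the history be constant. Let $q$ be the fixed point nearest to $u$, and put $R=\|u-q\|$. By induction, all $x_n$ and $v_n$ lie within distance $R$ of $q$.

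We use a standard coupling of random walks; see [16]. Let $(\xi,\xi')$ take each of the values $(1,2)$ and $(2,1)$ with probability $\min\{p_1,p_2\}$. Put the remaining mass on the diagonal, so that both marginals equal $\{p_k\}$. For $n,n'\ge0$,
$$\|v_n-v_{n'}\|\le\mathbb E\|v_{n-\xi}-v_{n'-\xi'}\|.$$
Start two descending walks at $n$ and $n-j$, using independent copies of this pair as steps. Their difference is a possibly lazy simple symmetric random walk, so they meet almost surely. They meet at $n-Z_j$, where the law of the finite variable $Z_j$ does not depend on $n$. Iterate the inequality until the walks meet or one of them becomes negative. This gives
$$\|v_n-v_{n-j}\|\le2R\,\mathbb P(Z_j>n)\to0.$$
By dominated convergence, $\|x_n-Tx_n\|\le\sum_jp_j\|v_{n-j}-v_n\|\to0$.

Since $I-T$ is demiclosed [17], all weak cluster points of $\{x_n\}$ are fixed points. Therefore $b_n=2\langle u-q,x_n-q\rangle$ satisfies $\limsup b_n\le0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity give, in the notation of Lemma 1.4,
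$$\|x_n-q\|^2\le\sum_{k=1}^np_k\|x_{n-k}-q\|^2+r_nb_n.$$
Hence $\|x_n-q\|^2\le\sum_{j\le n}\pi_{n-j}r_jb_j$. These weights sum to one, and each tends to zero as $n\to\infty$. Thus $x_n\to q$.

For a general history converging to $u$, nonexpansiveness shows that $x_n$ differs from the preceding sequence by at most
$$\sum_{l\ge1}\Bigl(\sum_{j=0}^n\pi_{n-j}p_{j+l}\Bigr)\|v_{-l}-u\|.$$
These weights also sum to one, and the $l$th is at most $\pi_{n+l}\to0$. So the difference tends to zero.

(ii) Put $r(s)=\sum_{k>s}p_k$ and $M=\int_0^\infty r(s)\,ds=\sum kp_k$. Choose $\delta_l\in(0,2^{-l}]$ with $\int_0^\infty r(s)(1-(1+s)^{-\delta_l})\,ds\le2^{-l}$. For $0<\varepsilon\le1$, let
$$\theta(t)=\varepsilon\sum_{l\ge1}\bigl(1-(1+t)^{-\delta_l}\bigr),\quad t\ge0.$$
This function is increasing, concave, and unbounded. It satisfies $\theta'(t)\le\varepsilon/(1+t)$ and $\int_0^\infty r\theta\le\varepsilon$.

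Regard $L^2(\mathbb R)$ as a subspace of $H$. Put $f(t)=\omega(\theta(t))$ for $t\ge0$ and $f(t)=f(0)$ for $t<0$, using the right derivative at $0$. Let $\tilde x_n=f(n)-Mf'(n)$. For $s,t\ge0$, Lemma 1.3 and concavity give
$$\langle f'(t),f(t)\rangle=0,\qquad\langle f'(s)-f'(t),f(s)-f(t)\rangle\le0.$$
So the assignment $\tilde x_n\mapsto f(n)$, $0\mapsto0$ is nonexpansive. Extend it to $T$ by Lemma 1.1.

The defect of $\{\tilde x_n\}$ in (2.11) is
$$e_n=\tilde x_n-\sum_kp_kf(n-k)=\int_0^\infty r(s)\bigl(f'(n-s)-f'(n)\bigr)\,ds.$$
Fix $s\ge0$, and consider $\sum_{n\ge0}\|f'(n-s)-f'(n)\|$. The terms with $n\le2s+2$ contribute at most
$$2\bigl(\varepsilon+\theta(2s+2)\bigr)\le6\varepsilon+4\theta(s).$$
Each remaining term is at most
$$\theta'(n-\lceil s\rceil)-\theta'(n)+2\sqrt3\,\varepsilon^2s/n^2.$$
The differences telescope, and these terms sum to at most $3\varepsilon$. Thus $\sum\|e_n\|\le(9M+4)\varepsilon$.

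Let $\{x_n\}$ be generated by (2.11) from the constant history $f(0)$. By induction, $\|x_n-\tilde x_n\|\le\sum_{k\le n}\|e_k\|$. Hence
$$\|x_n-f(n)\|\le(10M+4)\varepsilon\le1/2$$
for small $\varepsilon$. Since $\|f(n)-f(k)\|\to\sqrt2$ as $k\to\infty$, the sequence $\{x_n\}$ is not Cauchy. □

We now return to problem (1.1).

**Corollary 2.1** *Consider a method for (1.1) that stores finitely many vectors. In each iteration it forms linear combinations and applies finitely many of $F$, $S_i$, $\mathcal A$, $\mathcal A^*$, $\operatorname{Res}^{\mathcal N}_s$, and $\operatorname{Res}^{\mathcal M}_r$, following a fixed or periodic pattern of operations and parameters. Let $H_1=H_2=\ell^2$ and $F=\mathcal A=I$.*

(i) *For some instance with $\Omega\ne\emptyset$ and some initial state, the output does not converge, even weakly, to the solution of (1.1).*

(ii) *For some instance with $\Omega\ne\emptyset$ and some initial state, either the generated vectors are unbounded or the output does not converge strongly to any point of $\Omega$.*

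*Proof* For (i), take $\mathcal N=\mathcal M=0$, $S_1=T$, and $S_i=I$ for $i\ge2$. The method becomes an explicit scheme, and Theorem 2.2(ii) gives two instances with the same output and different solutions. For (ii), take $\mathcal N=G$, $\mathcal M=0$, and all $S_i=I$, and apply Theorem 2.1. □

**Corollary 2.2** *Let $\Omega\ne\emptyset$ and $s,r>0$. Let $W$ be a nonexpansive mapping with $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(S_i)$, such as the limit of the mappings $W_n$ in [20]. Take $T=WU_{s,r}$, $p_k=1/(k(k+1))$, and the constant history $u$ in (2.11). Then $x_n$ converges strongly to the solution of (1.1) for $Fx=x-u$.*

*Proof* The mapping $U_{s,r}$ is averaged, and its fixed points are the solutions of the two inclusions defining $\Omega$; see [6]. If $Tx=x$ and $q\in\Omega$, then $\|x-q\|\le\|U_{s,r}x-q\|$. This forces $U_{s,r}x=x$, and then $Wx=x$. Thus $\operatorname{Fix}(T)=\Omega$, and Theorem 2.3(i) applies. □

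*Remark 2.1* Theorem 2.1 concerns methods whose coefficients are independent of time, whose coefficients are independent of the iterates, and whose memory is finite. Dropping any one of these conditions permits strong convergence, as shown by [14, 23], by [2], and by Theorem 2.3, respectively. In Corollary 2.2, the total weight of the history is $1/(n+1)$. It supplies the small nonsummable weights that Theorem 2.2(i) requires.

*Remark 2.2* Theorem 2.1 does not decide whether strong convergence to an unspecified fixed point is possible with unbounded evaluation points, or from specially prescribed initial states only. We do not claim that its counterexample is a gradient or arises from metric projections, so it does not replace the more special examples in [11, 13]. Corollary 2.2 treats only $Fx=x-u$.
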